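# KENNEL: Short Lists of Gateways for All Group Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a large network has $p$ possible sources and $q$ possible targets. How many people must we keep on call, so that every group of these sources has a good $k$-person gateway to every group of these targets? We study this question for the 'gateway-ness' score of Tong et al., allowing an additive error of $\epsilon$ times the proximity between the two groups. Although the queries are exponentially many, a short list suffices in every directed weighted graph, whatever its size.

We prove three results: (a) for fixed $\epsilon<1/2$, a list of $O(pqk\log^2(2pqk))$ nodes achieves half of the optimum, and this size is optimal up to the logarithmic factor; (b) a list of $(pqk/\epsilon)^{O(1/\epsilon)}$ nodes achieves the factor $1-1/e$; (c) lists of size polynomial in $pqk/\epsilon$ cannot achieve the factor $1$, and without the additive error every constant factor requires exponential size.

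**Keywords:** Gateway, Random Walk with Restart, Cut Covering, Preprocessing.

## 1 Introduction

Which nodes of a network are worth considering as gateways at all? Tong et al. [1] score a set of nodes by how much of the proximity from a source group to a target group passes through it. Their algorithm BASSET-G finds $k$ nodes within a factor $1-1/e$ of the best score, and it scans the whole graph for each query. Often, however, the candidates must be chosen before the query is known:

1. A company knows its divisions, but not which of them will join the next project. Whom should it train as liaisons?
2. An operator knows its entry points and its servers, but not which will be involved in the next attack. Where should it install filters, of which $k$ can be active at a time?

With $p$ possible sources and $q$ possible targets, storing one answer per query takes up to $k2^{p+q}$ nodes. Sub-modularity alone gives no polynomial bound, even for $k=1$ (Section 5). For minimum vertex cuts, such a bound is the cut-covering theorem of Kratsch and Wahlström [2]. We know of no earlier one for gateways. This paper contributes:

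- A list of near-optimal size that serves every query with factor $1/2$, up to the additive error above;
- For each fixed error, a polynomial-size list with factor $1-1/e$, from which a query is answered in a number of arithmetic operations independent of the size of the graph;
- Lower bounds, which show in particular that gateways, unlike minimum cuts, have no exact covering theorem of polynomial size.

Section 2 defines the problems, and Section 3 introduces fractional gateways. Section 4 presents and analyzes the algorithms. Section 5 proves the lower bounds. Related work and conclusions follow in Sections 6 and 7.

**Table 1.** Symbols

| Symbol | Definition and Description |
|---|---|
| $n$, $k$ | number of nodes, budget |
| $S_0$, $T_0$ | the $p$ possible sources and $q$ possible targets (the *terminals*) |
| $r(u,v)$ | weight of all paths from $u$ to $v$ |
| $f(u,v)$ | weight of those paths that meet $v$ only at their end |
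| $g(S,T,I)$ | weight of the paths from $S$ to $T$ that meet $I$ |
| $\alpha_{st}(v)$ | the share $g(s,t,v)/r(s,t)$, or $0$ if $r(s,t)=0$ |
| $h_s(v)$ | $\sum_{t\in T_0}\alpha_{st}(v)$ |
| $\rho$ | $r(S,T)$ for the current query |

## 2 Problem Definitions

Table 1 collects the notation. Let $\mathbf A$ be the column-normalized adjacency matrix of a directed weighted graph, with sinks allowed, and let $1-c\in(0,1)$ be the restart probability. A step from $u$ to $v$ has weight $W(u,v)=c\mathbf A(v,u)$. A path may repeat nodes or have length zero, and its weight is the product over its steps. Thus $r$ and $g$ are the proximity and the 'gateway-ness' score of [1], both divided by $1-c$. This scaling affects none of our guarantees.

A set in place of an endpoint denotes a sum over that set. Splitting paths at their first visit to $v$ gives
$$f(u,v)=r(u,v)/r(v,v),\qquad g(S,T,v)=f(S,v)\,r(v,T).$$

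A superscript $J$ refers to the graph with the nodes of $J$ deleted and all other weights unchanged. Hence $g^J(S,T,I)=g(S,T,I\cup J)-g(S,T,J)$. Write $\mathbf R$ for the matrix of the values $r(u,v)$. By eq. (5) of [1],
$$r^J(u,v)=r(u,v)-\mathbf R_{uJ}\mathbf R_{JJ}^{-1}\mathbf R_{Jv}\qquad(u,v\notin J).\tag{1}$$

A *query* is a pair of disjoint sets $S\subseteq S_0$, $T\subseteq T_0$. Its optimum $\mathrm{OPT}$ is the largest $g(S,T,I)$ over sets $I$ of at most $k$ nodes outside $S\cup T$. Note that $\mathrm{OPT}\le\rho$. Queries with $\rho=0$ are trivial, and we ignore them.

*Problem 1.* **(Gateway-List)**

**Given:** A graph, the sets $S_0$ and $T_0$, a budget $k$, a factor $\beta$, and an error $\epsilon$;

**Find:** A small *$(\beta,\epsilon)$-list*, that is, a node set $Z$ such that every query has a set $J\subseteq Z\setminus(S\cup T)$ with $|J|\le k$ and $g(S,T,J)\ge\beta\,\mathrm{OPT}-\epsilon\rho$.

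*Problem 2.* **(List-Query)**

**Given:** A query, a precomputed list $Z$ that includes the terminals, and the table $\mathbf R_{ZZ}$;

**Find:** Such a set $J$, without access to the graph.

## 3 Proposed Fractional Gateways

In this section, we fix a query and a list $Z$. We first show how to round a fractional gateway, and then how to move an optimal gateway onto the list. Everything here also applies to graphs with deleted nodes.

### 3.1 Fractional 'Gateway-ness' Score

Let $\mathrm{LP}(Z)$ be the value of the following program, in which $y$ and $z$ range over $Z\setminus(S\cup T)$:
$$\max_{x\ge0}\ \sum_z x_z\,g(S,T,z)\quad\text{s.t.}\quad\sum_zx_z\le k,\qquad\sum_zx_z\,f(S,z)\,r(z,y)\le r(S,y)\ \ \text{for all }y.\tag{2}$$
The objective adds up individual scores, and the last constraints limit double counting. This is a packing program. It can therefore be solved within a factor $1-\xi$ in $\mathrm{poly}(|Z|,1/\xi)$ arithmetic operations [8].

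A *draw* from $x$ returns $z$ with probability $x_z/k$, and nothing with the remaining probability.

**Lemma 1. Rounding.** *Let $x$ be feasible for (2) with value $\Lambda$, and let $J$ collect $m$ independent draws. Then*
$$\mathbb E\,g(S,T,J)\ge\max\Big\{\frac m{m+k},\ \frac mk\Big(1-\frac{m-1}k\Big)\Big\}\Lambda .$$

**Proof:** Pick a path from $S$ to $T$ with probability proportional to its weight. Let its *load* $L$ be the sum of $x_z$ over its distinct nodes, so that $\mathbb EL=\Lambda/\rho$. Read backwards, the path is a Markov chain. From $y$, this chain visits $z$ with probability $f(S,z)r(z,y)/r(S,y)$. By (2), if $x_y>0$, the expected load of the chain started at $y$, including $y$ itself, is at most $1$.

Fix $a\ge0$, and stop the backward chain when its load first exceeds $a$. The excess $L-a$ is at most the load of the remaining path, including the current node. So $\psi(a)=\mathbb E(L-a)^+$ satisfies $\psi(a)\le\Pr(L>a)=-\psi'(a)$ almost everywhere. Hence $\psi(a)\le e^{-a}\,\mathbb EL$. With $M=m/k$, we obtain
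$$\mathbb EL^2=2\int_0^\infty\psi(a)\,da\le2\,\mathbb EL,$$
$$\mathbb E(1-e^{-ML})=M\,\mathbb EL-M^2\int_0^\infty e^{-Ma}\psi(a)\,da\ge\frac M{M+1}\mathbb EL.$$
The set $J$ meets the path with probability $1-(1-L/k)^m$. This is at least $1-e^{-ML}$, and at least $mL/k-\binom m2L^2/k^2$. Taking expectations gives both bounds. □

### 3.2 Replacing a Node

For a node $v$ and a set $D$, let $\mu_v(z)$ be the weight of the paths from $v$ to $z\in D$ that meet $D$ only at their end. The paths from $v$ to $y$ that meet $D$ have weight
$$\sum_{z\in D}\mu_v(z)\,r(z,y)\le r(v,y).\tag{3}$$
A node $v\notin S\cup T$ of positive score is *$\theta$-replaceable* in $Z$ if some $D\subseteq Z\setminus(S\cup T)$, on which $f(S,\cdot)>0$, satisfies

- **R1.** $\sum_z\mu_v(z)\,r(z,T)\ge(1-\theta)\,r(v,T)$;
- **R2.** $(1-\theta)\sum_z\mu_v(z)/f(S,z)\le1/f(S,v)$.

Intuitively, R1 says that $D$ catches most of the traffic leaving $v$, and R2 says that this takes little extra budget. A node of $Z$ is replaceable through $D=\{v\}$.

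**Lemma 2. Transfer.** *Let $\tau>0$. If every $v\notin S\cup T$ with $g(S,T,v)\ge\tau$ is $\theta$-replaceable in $Z$, then $\mathrm{LP}(Z)\ge(1-\theta)^2\,\mathrm{OPT}-k\tau$.*

**Proof:** Let $I$ be optimal. For $v\in I$, let $\pi_v$ be the weight of the paths from $S$ to $v$ that meet $I$ only at their end. Then
$$\pi_v\le f(S,v),\qquad\sum_v\pi_v\,r(v,y)\le r(S,y),\qquad\sum_v\pi_v\,r(v,T)=\mathrm{OPT}.$$
Discarding the nodes of score below $\tau$ reduces the last sum by at most $k\tau$. Summing over the other nodes, set $x_z=(1-\theta)\sum_v\pi_v\mu_v(z)/f(S,z)$, with $x_z=0$ outside their sets $D$. The budget constraint follows from R2, the other constraints from (3), and the value from R1. □

## 4 KENNEL: Proposed Solutions

In this section, we state the main result and give a pruning routine. We then present KENNEL-S, which works in a single round, and KENNEL-M, which works in multiple rounds.

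### 4.1 Challenges

There are two obstacles. First, arbitrarily many nodes can have a large share. Second, a node need not have any single substitute, because the events of visiting different nodes can be independent. We therefore replace a node by a set of listed nodes further along the walk. Few nodes need to be listed, because ratios of proximities seldom change along a walk.

**Theorem 1. Core Theorem.** *Fix any directed weighted graph, $c\in(0,1)$, terminals $S_0,T_0$, a budget $k\ge1$, and $\epsilon\in(0,1/2)$. For each of P1 and P2, a list $Z$ can be built deterministically in $\mathrm{poly}(n,k,1/\epsilon)$ arithmetic operations. For every query, a randomized algorithm then returns a set $J\subseteq Z\setminus(S\cup T)$ as follows.*

**P1.** *$|Z|=O\big(pqk\,\epsilon^{-14}\log^2(pqk/\epsilon)\big)$, and for any requested $m\ge1$,*
$$|J|\le m,\qquad\mathbb E\,g(S,T,J)\ge\frac m{m+k}\,\mathrm{OPT}-\epsilon\rho .$$

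**P2.** *$|Z|\le(pqk/\epsilon)^{O(1/\epsilon)}$, and*
$$|J|\le k,\qquad\mathbb E\,g(S,T,J)\ge(1-1/e)\,\mathrm{OPT}-\epsilon\rho .$$

*A query uses no proximities outside $\mathbf R_{ZZ}$. Its number of arithmetic operations is polynomial in $|Z|$, $k$, $1/\epsilon$ and, for P1, $m$.*

Taking $m=k$ in P1 gives a $(1/2,\epsilon)$-list. Taking $m=\lceil k/\epsilon\rceil$, the same list matches $\mathrm{OPT}$ up to $2\epsilon\rho$. From now on, let $\xi=\epsilon/10$.

The *$(s,t)$-walk* is a path from $s$ to $t$ chosen with probability proportional to its weight. It visits $v$ with probability $\alpha_{st}(v)$. It is a Markov chain with transition probabilities $W(u,v)r(v,t)/r(u,t)$, so from $v$ onwards it is a $(v,t)$-walk. A *ratio* for $(s,t)$ is a function of $v$ that has one of the forms
$$\sum_yw_y\,\frac{r(v,y)}{r(v,t)}\qquad\text{or}\qquad\sum_yw_y\,\frac{r(y,v)}{r(s,v)},\qquad w_y\ge0 .$$
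Adding $1$ to a ratio gives a ratio.

**Lemma 3. Few Jumps.** *Let $M$ be a ratio for $(s,t)$, let $K\ge2$, and let $0<\eta\le1$. Call a time interval of the $(s,t)$-walk a jump if the smaller of the two end values of $M$ lies in $[1,K]$ and the larger is at least $e^\eta$ times the smaller. The maximum number of jumps with disjoint interiors has expectation $O(\eta^{-2}\log K)$.*

**Proof:** We have $\sum_vW(u,v)r(v,y)\le r(u,y)$. So a ratio of the first form, set to $0$ after the walk ends, is a nonnegative supermartingale. The same holds for the second form along the reversed walk. By Doob's inequality [9], a nonnegative supermartingale upcrosses $[a,b]$ at most $a/(b-a)$ times in expectation. It has at most one more downcrossing than upcrossings.

Every jump crosses one of the intervals $[e^{j\eta/2},e^{(j+1)\eta/2}]$ with $0\le j\le\lceil2\eta^{-1}\ln K\rceil$. Each of these is crossed $O(1/\eta)$ times in expectation. □

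### 4.2 PRUNE for a Single Target

**PRUNE Algorithm.** Fix a set $C$ of non-terminals, a target $t$, and $\gamma,\delta\in(0,1/2]$. Let $\eta=\gamma^3/3$. A source $s\in S_0$ *uses* $v$ if $\alpha_{st}(v)\ge\delta/2$. A node of $C$ is *active* if some source uses it. An active node $z$ *covers* an active node $v\ne z$ if every source $s$ that uses $v$ satisfies
$$\alpha_{st}(z)\ge e^{-\eta}\alpha_{st}(v)\quad\text{and}\quad h_s(z)\ge e^{-\eta}h_s(v).\tag{4}$$
Let $\mathrm{miss}(v,X)$ be the probability that the $(v,t)$-walk visits no node of $X$ that covers $v$. It can be computed from (1).

**Algorithm 1.** PRUNE$(C,t,\gamma,\delta)$

1. Start with an empty sequence $X$.
2. For each active $v$, in any order: append $v$ to $X$ if $\mathrm{miss}(v,X)\ge\gamma$.
3. For each $v\in X$, from last to first: delete $v$ if $\mathrm{miss}(v,X)<\gamma^2/2$ for the current $X$.
4. Return the remaining set $X^*$.

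**Analysis of PRUNE.** We bound first the quality of $X^*$ and then its size.

**Lemma 4. Effectiveness of PRUNE.** *Let $v\in C$, and suppose that $H_t(v)=\{s\in S_0:\alpha_{st}(v)\ge\delta\}$ is nonempty. With probability at least $1-3\gamma$, the $(v,t)$-walk visits some $z\in X^*$ with $h_s(z)\ge e^{-\gamma}h_s(v)$ for all $s\in H_t(v)$.*

**Proof:** Consider a node $u$ deleted in step 3, and let $X_u$ be the current set just after its deletion. This set consists of all nodes appended before $u$, together with some nodes of $X^*$. The $(u,t)$-walk avoids the covers of $u$ of the first kind with probability at least $\gamma$. It avoids all covers in $X_u$ with probability below $\gamma^2/2$. So, with probability at least $\gamma/2$, it meets a cover in $X_u$ and the first such cover lies in $X^*$.

Now pass a token along the $(v,t)$-walk, starting at $v$ and stopping on reaching $X^*$. If $v$ was never appended, the token first moves to the first appended cover of $v$ on the walk. This fails with probability below $\gamma$. From a deleted node $u$, the token moves to the next cover of $u$ in $X_u$.

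By the strong Markov property, the expected number of attempts from deleted nodes is at most $2/\gamma$. One of them fails with probability at most $(2/\gamma)(\gamma^2/2)=\gamma$. The expected total number of moves is at most $3/\gamma$, so there are more than $3/\gamma^2$ moves with probability at most $\gamma$.

In all other cases, the token reaches $X^*$ in at most $3/\gamma^2=\gamma/\eta$ moves. Since $e^{-\gamma}\ge1/2$, induction on (4) shows that every $s\in H_t(v)$ uses every node that holds the token. Multiplying the inequalities for $h_s$ completes the proof. □

**Lemma 5. Efficiency of PRUNE.** *$|X^*|=O\big(p\,\delta^{-1}\gamma^{-11}\log^2(pq/\delta)\big)$.*

**Proof:** Let $\lambda(v)=\sum_{s\in S_0}\alpha_{st}(v)$, and call $\lfloor(3/\eta)\ln\lambda(v)\rfloor$ the *level* of $v$. Active nodes have $\delta/2\le\lambda\le p$, so they occupy $O(\eta^{-1}\log(p/\delta))$ levels.

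On a walk that visits $v\in X^*$, the *successor* of $v$ is the first other node of $X^*$ of the same level that appears after the first visit to $v$. Say that $v$ is *charged* to $s$ if $s$ uses $v$, and either $v$ has no successor or its successor $z$ violates (4) for $s$.

Step 3 ensures that $\mathrm{miss}(v,X^*)\ge\gamma^2/2$ for every $v\in X^*$. If the $(v,t)$-walk misses all covers, then $v$ is charged to some source. Also, the $(s,t)$-walk visits each node that $s$ uses with probability at least $\delta/2$. By the strong Markov property,
$$\frac{\gamma^2}2\,|X^*|\le\frac2\delta\sum_s\mathbb E\,N_s,\tag{5}$$
where $N_s$ counts the nodes charged to $s$ on the $(s,t)$-walk, and the sum is over sources with $r(s,t)>0$.

The functions $B=\lambda/\alpha_{st}$ and $F=h_s/\alpha_{st}$ are ratios for $(s,t)$. Indeed, omitting terms with a zero denominator,
$$B(v)=\sum_{s'\in S_0}\frac{r(s,t)}{r(s',t)}\cdot\frac{r(s',v)}{r(s,v)},\qquad F(v)=\sum_{t'\in T_0}\frac{r(s,t)}{r(s,t')}\cdot\frac{r(v,t')}{r(v,t)}.$$
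Both are at least $1$ along the walk, and at most $K=2pq/\delta$ at the nodes that $s$ uses.

Fix a level. At most one visited node of this level has no successor. For the other nodes, the intervals from the first visit to the successor have disjoint interiors. Over such an interval, $\lambda$ changes by a factor less than $e^{\eta/3}$. Since $\alpha_{st}=\lambda/B$ and $h_s=\lambda F/B$, a violation of (4) forces $B$ to rise, or $F$ to fall, by a factor of at least $e^{\eta/3}$.

By Lemma 3, each level contributes $O(\eta^{-2}\log K)$ to $\mathbb EN_s$. Hence $\mathbb EN_s=O(\eta^{-3}\log^2K)$, and (5) gives the bound. □

### 4.3 KENNEL-S for P1

**KENNEL-S Algorithm.** We prune once for each target.

**Algorithm 2.** KENNEL-S

1. *Preprocessing.* Let $C$ be the set of all non-terminals. Let $Z$ consist of the terminals and the outputs of PRUNE$(C,t,\xi,\xi^3/k)$ for all $t\in T_0$.
2. *Query.* Solve (2) within a factor $1-\xi$, and return $m$ independent draws.

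**Analysis of KENNEL-S.** PRUNE never sees the groups $S$ and $T$. The next lemma shows that preserving the functions $h_s$ serves all groups at once.

**Lemma 6. Effectiveness of KENNEL-S.** *For every query, each $v\notin S\cup T$ with $g(S,T,v)\ge\xi\rho/k$ is $4\xi$-replaceable in $Z$.*

**Proof:** Terminals lie in $Z$, so let $v$ be a non-terminal. Choose $s\in S$ with probability $w_s=f(s,v)/f(S,v)$. Independently, choose $t\in T$ with probability $r(v,t)/r(v,T)$. The pair $(s,t)$ then has probability $g(s,t,v)/g(S,T,v)$, so
$$\Pr\big(s\notin H_t(v)\big)\le\frac{\xi^3\rho/k}{\xi\rho/k}=\xi^2 .$$
Call $t$ *good* if $H_t(v)\cap S$ has $w$-mass at least $1-\xi$. By Markov's inequality, $t$ is good with probability at least $1-\xi$.

Let $\phi_s(z)=\sum_{t'}r(z,t')/r(s,t')$, summed over the $t'\in T_0$ with $r(s,t')>0$. Then $h_s(z)=f(s,z)\phi_s(z)$. If $w_s>0$, then $\phi_s(v)>0$, and the sums below run over these sources. Define $\phi=\sum_sw_s\phi_s/\phi_s(v)$. By the Cauchy–Schwarz inequality,
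$$\frac{f(S,z)}{f(S,v)}\,\phi(z)\ge\Big(\sum_sw_s\frac{f(s,z)}{f(s,v)}\Big)\Big(\sum_sw_s\frac{\phi_s(z)}{\phi_s(v)}\Big)\ge\Big(\sum_sw_s\sqrt{\frac{h_s(z)}{h_s(v)}}\Big)^2 .$$
Let $D$ be the set of non-terminals of $Z$ at which the left side is at least $1-3\xi$.

For a good $t$, the node supplied by Lemma 4 makes the right side at least $(1-\xi)^2e^{-\xi}\ge1-3\xi$, so it lies in $D$. The paths from $v$ to $T$ that meet $D$ therefore have weight at least $(1-\xi)(1-3\xi)\,r(v,T)$. This gives R1.

The function $\phi$ is a nonnegative combination of the functions $r(\cdot,t')$, and $\phi(v)=1$. So (3) gives $\sum_z\mu_v(z)\phi(z)\le1$. On $D$ we have $(1-3\xi)/f(S,z)\le\phi(z)/f(S,v)$, and R2 follows. □

**Proof of P1:** The size bound follows from Lemma 5. By Lemmas 2 and 6, the computed solution of (2) has value at least
$$(1-\xi)(1-4\xi)^2\,\mathrm{OPT}-\xi\rho\ge\mathrm{OPT}-10\xi\rho .$$
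Lemma 1 now gives the guarantee. Each call to PRUNE evaluates at most $2n$ miss probabilities, and a query solves one packing program. This gives the operation counts. □

For $k=m=1$, the second bound of Lemma 1 loses nothing. Thus, when $k=1$, this list is a $(1,\epsilon)$-list.

### 4.4 KENNEL-M for P2

**KENNEL-M Algorithm.** By Lemma 1, a small batch of draws suffers almost no overlap. We therefore split $k=m_1+\dots+m_\ell$, with $1\le m_i\le\lceil\xi k\rceil$ and $\ell\le\lceil1/\xi\rceil$, and use one list per batch. Each list must work after any choice from the earlier lists.

Let $\zeta=\xi^2/(21k^3pq)$, and let $Y$ be a set that includes the terminals. For a pair $(s,t)$, consider the nodes $v\notin Y$ with $\alpha_{st}(v)\ge\zeta$. For $s'\in S_0$, $t'\in T_0$ and $y\in Y$, define the ratios
$$a_{s'y}(v)=\frac{f(s',y)\,r(y,v)}{r(s,v)},\qquad b_{t'y}(v)=\frac{f(v,y)\,r(y,t')}{r(v,t)}.$$
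The *profile* of $v$ is the vector of these numbers, each capped at $2$. Greedily choose a maximal set of centers whose profiles are pairwise at least $\zeta/2$ apart in the maximum norm. Assign each node to a center within distance $\zeta/2$, and split each part according to $\lfloor\alpha_{st}(v)/\zeta\rfloor$. We call the resulting sets the *classes* of $(s,t,Y)$. Within a class, $\alpha_{st}$ and every profile entry vary by at most $\zeta$.

**Algorithm 3.** KENNEL-M

1. *Preprocessing.* Let $Y_0$ be the set of terminals. For $i=1,\dots,\ell$, form $Y_i$ by adding to $Y_{i-1}$ the output of PRUNE$(C,t',\zeta,\zeta)$ for every $(s,t)\in S_0\times T_0$, every class $C$ of $(s,t,Y_{i-1})$, and every $t'\in T_0$. Store these sets, and let $Z=Y_\ell$.
2. *Query.* Start with $J=\emptyset$. For $i=1,\dots,\ell$, solve (2) within a factor $1-\xi$ for the list $Y_i\setminus J$ in the graph with $J$ deleted, and add $m_i$ independent draws to $J$.

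**Analysis of KENNEL-M.** We bound the growth of the lists, and then show that the nodes of a class have almost the same marginal score.

**Lemma 7. Efficiency of KENNEL-M.** *$|Y_i|\le(pqk/\epsilon)^{O(1)}\,|Y_{i-1}|$.*

**Proof:** Suppose that $(s,t,Y)$ has $N$ centers. The $(s,t)$-walk visits at least $\zeta N$ of them in expectation. Between consecutive first visits to centers, some profile entry changes by at least $\zeta/2$. The corresponding ratio $1+a_{s'y}$ or $1+b_{t'y}$ then makes a jump with $K=3$ and $\eta=\zeta/7$. Lemma 3 gives $\zeta N=O((p+q)|Y|\zeta^{-2})$. So there are $O((p+q)|Y|\zeta^{-4})$ classes per pair, and Lemma 5 bounds the contribution of each. □

For a query, let $\Gamma(u,u')=f(S,u)f(u,u')\,r(u',T)$. In particular, $\Gamma(u,u)=g(S,T,u)$.

**Lemma 8. Stability.** *Let $I=\{u_1,\dots,u_j\}$ and $I'=\{u'_1,\dots,u'_j\}$ be sets of $j$ nodes. If $|\Gamma(u_a,u_b)-\Gamma(u'_a,u'_b)|\le\nu$ for all $a,b$, then $|g(S,T,I)-g(S,T,I')|\le3j^2\nu$.*

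**Proof:** Define
$$\Phi_I(x,\bar x)=\sum_a(x_a+\bar x_a)\Gamma(u_a,u_a)-\sum_{a,b}x_a\bar x_b\,\Gamma(u_a,u_b).$$
Let $\pi_a$ be the weight of the paths from $S$ to $u_a$ that meet $I$ only at their end. Let $\sigma_b$ be the weight of the paths from $u_b$ to $T$ that meet $I$ only at their start. With $0/0=0$, put
$$x^I_a=\frac{\pi_a}{f(S,u_a)},\qquad\bar x^I_b=\frac{r(u_b,u_b)\,\sigma_b}{r(u_b,T)}.$$
These numbers lie in $[0,1]$. Splitting paths at their first visit to $I$ gives
$$\sum_ax^I_a\Gamma(u_a,u_b)=\Gamma(u_b,u_b),\qquad\sum_ax^I_a\Gamma(u_a,u_a)=g(S,T,I).$$
So $\Phi_I(x^I,\bar x)=g(S,T,I)$ for every $\bar x$. Splitting at the last visit likewise gives $\Phi_I(x,\bar x^I)=g(S,T,I)$ for every $x$. Hence
$$g(S,T,I)-g(S,T,I')=\Phi_I(x^I,\bar x^{I'})-\Phi_{I'}(x^I,\bar x^{I'}),$$
whose absolute value is at most $(2j+j^2)\nu$. □

**Lemma 9. Effectiveness of KENNEL-M.** *Fix a query and a set $J\subseteq Y_{i-1}\setminus(S\cup T)$ with $|J|<k$. Let $\tau=\xi\rho/k$, where $\rho$ is measured in the original graph. In the graph with $J$ deleted, every $v\notin S\cup T$ with $g^J(S,T,v)\ge\tau$ is $\xi$-replaceable in $Y_i\setminus J$.*

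**Proof:** We may assume that $v\notin Y_{i-1}$. Choose $s\in S$ maximizing $r(s,v)$, and $t\in T$ maximizing $r(v,t)$. Then $g(s,t,v)\ge\tau/(pq)$, so $\alpha_{st}(v)\ge\zeta$. Let $C$ be the class of $(s,t,Y_{i-1})$ that contains $v$, and let $D=C\cap Y_i$.

For $s'\in S$ and $t'\in T$, the ratios $a_{s'y}$ and $b_{t'y}$ are at most $1$ at $v$. They are therefore not capped anywhere in $C$. For $z\in C$ and $y\in J$, with sums over $(s',t')\in S\times T$, we have
$$\begin{aligned}\Gamma(z,z)&=r(s,t)\sum\alpha_{st}(z)\,a_{s's'}(z)\,b_{t't'}(z),\\ \Gamma(y,z)&=r(s,t)\sum\alpha_{st}(z)\,a_{s'y}(z)\,b_{t't'}(z),\\ \Gamma(z,y)&=r(s,t)\sum\alpha_{st}(z)\,a_{s's'}(z)\,b_{t'y}(z).\end{aligned}$$
Each summand differs from its value at $v$ by at most $(1+\zeta)^3-1\le7\zeta$. Apply Lemma 8 to $J\cup\{v\}$ and $J\cup\{z\}$ with $\nu=7pq\zeta\rho$. Since $3k^2\nu=\xi\tau$, we get
$$g^J(S,T,z)\ge(1-\xi)\,g^J(S,T,v)\qquad(z\in C).$$
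With $\mu_v$ taken in the graph with $J$ deleted, (3) now gives R2:
$$\sum_z\frac{\mu_v(z)}{f^J(S,z)}=\sum_z\frac{\mu_v(z)\,r^J(z,T)}{g^J(S,T,z)}\le\frac{r^J(v,T)}{(1-\xi)\,g^J(S,T,v)}=\frac1{(1-\xi)f^J(S,v)}.$$

For R1, let $w$ be the weight of the paths from $v$ to $T$ in the original graph that avoid $D$. The targets $t'$ with $\alpha_{st'}(v)<\zeta$ contribute at most $p\zeta\rho$ to $f(S,v)\,w$. By Lemma 4, the other targets contribute at most $3\zeta\,g(S,T,v)\le3\zeta\rho$. Thus
$$f(S,v)\,w\le(p+3)\zeta\rho\le\xi\tau\le\xi\,f^J(S,v)\,r^J(v,T).$$
Since $f^J\le f$, we have $w\le\xi\,r^J(v,T)$, which implies R1. □

**Proof of P2:** The size bound follows from Lemma 7. Let $\Delta_i=\mathrm{OPT}-4\xi\rho-g(S,T,J)$ after round $i$. The optimum with $J$ deleted is at least $\mathrm{OPT}-g(S,T,J)$. So, by Lemmas 2 and 9, the solution computed in round $i$ has value at least $\Delta_{i-1}$. Since $(m_i-1)/k\le\xi$, Lemma 1 gives
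$$\mathbb E\Delta_i\le\big(1-(1-\xi)m_i/k\big)\,\mathbb E\Delta_{i-1}.$$
Hence $\mathbb E\Delta_\ell\le e^{-1+\xi}\,\mathrm{OPT}\le(1/e+\xi)\,\mathrm{OPT}$, and so
$$\mathbb E\,g(S,T,J)\ge(1-1/e)\,\mathrm{OPT}-5\xi\rho .$$
Preprocessing makes at most $\ell pq^2n$ calls to PRUNE. A query solves $\ell$ packing programs, whose coefficients come from $\mathbf R_{ZZ}$ through (1). □

## 5 Lower Bounds

This section addresses three questions about Theorem 1:

- *Size:* can the list in P1 be much shorter?
- *Error:* is the additive term needed?
- *Factor:* can the factor be raised to $1$?

**Theorem 2.** *For every $c\in(0,1)$, each of the following holds on suitable weighted directed acyclic graphs.*

**L1.** *For all $p,q,k$, every $(\beta,\epsilon)$-list has at least $(\beta-\epsilon)pqk$ nodes.*

**L2.** *For fixed $\beta\in(0,1]$ and $q=k=1$, every $(\beta,0)$-list has $2^{\Omega(p)}$ nodes.*

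**L3.** *For every $d\ge1$, with $p=q=d+1$, $k=d(d+1)$ and some $\epsilon=\Theta(k^{-4})$, every $(1,\epsilon)$-list has at least $2^d$ nodes.*

In our examples, sources have no in-edges and targets have no out-edges, so we may prescribe the step weights freely. To see this, give the nodes integer heights that increase along edges, with all sources at $0$ and all targets at $N$. Multiply the weight of each edge that climbs $j$ units by $\kappa^j$. For small $\kappa>0$, every out-weight is at most $c$, and each non-sink can send the remainder to a new sink. All source-to-target paths are scaled by the same factor $\kappa^N$.

**Proof of L1:** Join each pair $(s,t)$ by $k$ two-step paths of weight $1$ with private middle nodes. The query $(\{s\},\{t\})$ has $\mathrm{OPT}=\rho=k$, so the list needs $(\beta-\epsilon)k$ of these nodes. □

**Proof of L2:** There is a family of $2^{\Omega(p)}$ equal-size subsets of $S_0$ in which any two share less than a $\beta$ fraction of their elements. This follows from the Gilbert–Varshamov bound, choosing one source from each block of size $\lceil2/\beta\rceil$. For each member $E$, create a node $v_E$ with unit-weight edges from the sources in $E$ and to the target. For the query $S=E$, the node $v_{E'}$ has score $|E\cap E'|$. So the list must contain $v_E$. □

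This family also shows why sub-modularity is not enough. Suppose that each source $s$ followed a prescribed route through all the $v_E$ with $s\in E$, instead of a random walk. The scores would still be sub-modular, but the query $S=E$ would have $\mathrm{OPT}=\rho$. Exponential size would then be needed even with a small constant additive error.

**Proof of L3:** Let $\omega=1/(24k^2)$ and $\epsilon=\omega^2/8$.

*The graph.* We build a tree of *slots* $(\sigma,i)$, where $\sigma$ is a binary string of length at most $d$ and $1\le i\le d$. The parent of $(\sigma,i+1)$ is $(\sigma,i)$. The parent of $(\sigma0,1)$ and of $(\sigma1,1)$ is $(\sigma,d)$. Every root-to-leaf branch thus has $k$ slots. We *link* $(\sigma,i)$ with $(\sigma0,i)$ and with $(\sigma1,i)$, so each slot has at most three links.

Each slot $u$ has two nodes, $u^0$ and $u^1$. Order the nodes depth first: $u^0$, then the nodes of the descendants of $u$, then $u^1$. A main line runs from $s$ to $t$ through one junction per node, in this order. Send a unit flow along it, with these detours:

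- A flow of $\omega$ leaves the junction of $u^0$ for $u^0$.
- The node $u^0$ sends $\omega^2$ to $w^1$ for each slot $w$ linked with $u$, and the rest to $u^1$.
- The node $u^1$ receives exactly $\omega$, and returns it to the junction of $u^1$.

The graph is acyclic, and every junction carries at least $1-k\omega$. Weight each edge by its fraction of the flow through its tail. The $(s,t)$-walk then uses each node and edge with probability equal to its flow.

*Overlaps.* Two distinct slot nodes $u^a$ and $w^b$ *clash* if (i) $u=w$; or (ii) $u$ and $w$ are linked and $a\ne b$; or (iii) $u\ne w$ and neither is an ancestor of the other.

The walk visits both nodes of a clashing pair with probability at least $\omega^2/2$. In cases (i) and (ii), they are joined by an edge with flow at least $\omega^2$. In case (iii), let $u$ come first. From the junction of $u^1$, the walk misses the junction of $w^0$ with probability at most $k\omega/(1-k\omega)\le2k\omega$. So it visits both nodes with probability at least $\omega^2(1-3\omega)^2(1-2k\omega)\ge\omega^2/2$.

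For a pair that does not clash, this probability is at most $6\omega^3$. Let $u$ be the ancestor.

- If $a=0$, the walk must leave $u^0$ by one of at most three edges of flow $\omega^2$, none of which ends at $w^b$. It then reaches a junction, from which it visits $w^b$ with probability at most $2\omega$.
- If $a=1$, the walk must enter $u^1$ from a node $v^0\ne w^b$, with $v$ linked with $u$. For each such $v$, it visits $w^b$, then $v^0$, then $u^1$ in this way with probability at most $\omega\cdot2\omega\cdot\omega$.

*The queries.* Write $u_i=(\emptyset,i)$. Add a source $s_i$ with an edge of weight $\omega^2$ to $u_i^1$, and a target $t_i$ with an edge of weight $\omega$ from $u_i^0$. This creates one path from $s_i$ to $t$ and one from $s$ to $t_i$. Each has weight $\omega^2$, and their only slot nodes are $u_i^1$ and $u_i^0$, respectively.

Next, eliminate all junctions, and all nodes $(\sigma,i)^a$ with $i\le|\sigma|$ and $a\ne\sigma_i$. To eliminate a node, replace each two-step path through it by an edge of the same weight, merging parallel edges. This preserves the scores of all sets of remaining nodes.

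For $y\in\{0,1\}^d$, take the query $S=\{s\}\cup\{s_i:y_i=1\}$, $T=\{t\}\cup\{t_i:y_i=0\}$. Here $\rho=1+d\omega^2\le2$. The $k$ nodes $(\sigma,i)^{y_i}$, with $\sigma$ a prefix of $y$, contain no clash. Hence
$$\mathrm{OPT}\ge k\omega+d\omega^2-3k^2\omega^3=k\omega+d\omega^2-\omega^2/8 .$$

A set $J$ within $\epsilon\rho$ of the optimum therefore scores more than $k\omega+d\omega^2-\omega^2/2$. So it consists of $k$ slot nodes, contains every $u_i^{y_i}$, and has no clash. Its slots form a full branch, ending in some string $\sigma$ of length $d$. Along the links, the superscript at position $i$ stays equal to $y_i$. The node $(\sigma,i)^{y_i}$ survives only if $\sigma_i=y_i$, so $\sigma=y$. The list thus contains a different node for each $y$. □

## 6 Related Work

The earlier work falls into four groups.

**Gateways and interception.** The score, its closed form and its sub-modularity are due to Tong et al. [1]. Intercepting a Markov chain was studied earlier in facility location [6] and in network interdiction [7]. These works optimize for a given traffic pattern, whereas our lists are chosen before the query.

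**Cut covering.** The closest result is that of Kratsch and Wahlström [2]. They find $O(pq\kappa)$ nodes that contain a minimum vertex cut for every pair of groups, where $\kappa$ is the size of a minimum $(S_0,T_0)$-cut and cuts may include terminals. He, Li and Wahlström [3] obtain $O((p+q)^2)$ nodes in acyclic graphs. These theorems concern complete separation, and give no guarantee when the budget is too small to separate the groups. Theorem 1 applies in that regime, and L3 shows that their exactness does not carry over. The example in L1 adapts one from [2].

**Summaries of sub-modular functions.** Regret-ratio minimization [4] prepares solutions for all nonnegative combinations of several objectives. At small regret, its size bounds are exponential in the number of objectives, which is $pq$ here. Two-stage maximization [5] selects a reduced ground set for an average over given functions. Our bounds are polynomial for fixed error, and hold for every query.

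**Borrowed techniques.** Moving mass to the first visited node of a set is the classical *balayage* of potential theory [10]. The tail bound in Lemma 1 is a variant of Khas'minskii's argument [11]. The two passes of PRUNE are a probabilistic version of the semi-kernel construction of Chvátal and Lovász [12]. Martingale crossings were used by Sonin [13] to decompose nonhomogeneous Markov chains. Selection in a few random batches is familiar from low-adaptivity sub-modular maximization [14].

## 7 Conclusion

We asked how many nodes must be kept to serve all group gateway queries on a fixed set of terminals. Up to a fixed additive fraction of the proximity, (a) about $pqk$ nodes are sufficient, and in the worst case necessary, for the factor $1/2$; and (b) polynomially many nodes suffice for the factor $1-1/e$. Neither bound depends on the size of the graph or on the restart probability.

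These results are theoretical, and we have not optimized the large dependence on $\epsilon$. We leave open whether $1-1/e$ is possible at the size in P1, and whether $(1,\epsilon)$-lists have polynomial size for each fixed $\epsilon$.

## References

1. Tong, H., Papadimitriou, S., Faloutsos, C., Yu, P.S., Eliassi-Rad, T.: BASSET: Scalable gateway finder in large graphs. In: PAKDD, Part II, pp. 449–463 (2010)
2. Kratsch, S., Wahlström, M.: Representative sets and irrelevant vertices: New tools for kernelization. In: FOCS (2012); arXiv:1111.2195
3. He, Z., Li, J., Wahlström, M.: Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. arXiv:2011.13485
4. Soma, T., Yoshida, Y.: Regret ratio minimization in multi-objective submodular function maximization. In: AAAI (2017)
5. Balkanski, E., Mirzasoleiman, B., Krause, A., Singer, Y.: Learning sparse combinatorial representations via two-stage submodular maximization. In: ICML (2016)
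6. Berman, O., Krass, D., Xu, C.W.: Locating flow-intercepting facilities: New approaches and results. Annals of Operations Research 60, 121–143 (1995)
7. Gutfraind, A., Hagberg, A., Pan, F.: Optimal interdiction of unreactive Markovian evaders. In: CPAIOR (2009); arXiv:0903.0173
8. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM Journal on Computing 37, 630–652 (2007)
9. Williams, D.: Probability with Martingales, ch. 11. Cambridge University Press (1991)
10. Kemeny, J.G., Snell, J.L., Knapp, A.W.: Denumerable Markov Chains, 2nd edn. Springer (1976)
11. Khas'minskii, R.Z.: On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory of Probability and Its Applications 4 (1959)
12. Chvátal, V., Lovász, L.: Every directed graph has a semi-kernel. In: Hypergraph Seminar, Lecture Notes in Mathematics 411 (1974)
13. Sonin, I.M.: The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections 4 (2008)
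14. Balkanski, E., Singer, Y.: The adaptive complexity of maximizing a submodular function. In: STOC (2018)
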